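# THE EXACT MINIMAX RISK OF ADDITIVE REGRESSION UNDER ARBITRARY DEPENDENCE OF THE COVARIATES

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic minimax risk for estimating an additive regression function in the $L_2$ norm of the design. The errors are Gaussian and the number of components is fixed. The components lie in periodic Sobolev balls of a common order $\alpha>q/2$, where $q$ is the dimension of their arguments, and each argument has a bounded density. The joint law is otherwise arbitrary: it may be singular, and the components need not be identifiable. One estimator, which knows neither the design nor the smoothness, attains the risk. The risk is asymptotic to the sum of the oracle risks if and only if near ties between arguments are rare, in a precise sense. This holds whenever every pair of arguments has a density. Under a rectifiability condition, ties strictly lower the risk, and we compute the limiting constant and its sharp range. Without that condition a constant need not exist: for two scalar covariates and equal radii, a Baire generic copula is harder than independence for infinitely many sample sizes.

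*AMS subject classifications.* Primary 62G08; secondary 62C20, 62G20.

*Key words and phrases.* Additive models, concurvity, oracle property, Pinsker constant, singular designs, Weyl asymptotics.

**1. Introduction.** The case for additive models rests on an oracle principle: fitting several components together should be exactly as hard as fitting each one with the others known. Stone (1985) proved this for rates of convergence. Mammen, Linton and Nielsen (1999) proved it for the first-order bias and variance of smooth backfitting, and stressed that the strength of the dependence between the covariates plays no role. Their argument nevertheless needs a square integrability condition on the bivariate densities and, for kernel smoothers, a joint density bounded away from zero. These conditions make the components depend continuously on their sum. They exclude concurvity, and they exclude covariates that coincide with positive probability or lie on a curve.

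Later work keeps conditions of this kind. Exact minimax constants, in the sense of Pinsker (1980) and Nussbaum (1985), were obtained for additive models by Golubev (1992) and, component by component, by Horowitz, Klemelä and Mammen (2006). Wahl (2014) reduced the design assumptions for the oracle constant to a positive angle between the component spaces and a Hilbert–Schmidt condition. Jirak, Meister and Rohde (2026) proved Le Cam equivalence with a white noise model when the joint density is bounded above and below. Prediction bounds without such assumptions, as in Tan and Zhang (2019), concern rates only. We know of no result on the exact risk that allows arbitrary dependence.

In this paper we settle the oracle principle for the regression function, over Sobolev balls and with Gaussian errors, for every design with bounded marginal densities. We first find the exact risk and an adaptive estimator that attains it (Theorem 1). We then show that the principle holds if and only if near ties are rare (Theorem 2). For scalar covariates this means that two independent observations agree to within $h$ in two coordinates with probability $o(h)$. No identifiability, angle or compactness condition enters. When the ties lie on curves, they lower the risk by an amount that we compute (Theorem 3). For such designs independence is least favourable. For general designs this is true on logarithmic average over the sample size, but it can fail along a subsequence (Theorems 2 and 4). Our loss concerns the sum of the components. We make no claim about individual components, which may be unidentified, or about the smooth backfitting estimator itself.

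Theorem 1 combines known tools. These are Pinsker's filter and prior, and the duality between linear estimators and Gaussian priors on intersections of ellipsoids [Juditsky and Nemirovski (2018)]. Related bounds for random designs, up to constant factors, are in Pathak, Wainwright and Xiao (2024). The main new step is the spectral analysis of a sum of kernels in dependent variables. For one kernel the eigenvalue asymptotics go back to Widom (1963) and Birman and Solomyak (1970). The passage from weighted composition operators to matrices on orbits is a standard idea; see Antonevich and Lebedev (1994).

Section 2 describes the model in spectral terms. Section 3 defines the estimator and characterizes the oracle principle. Section 4 treats designs with ties. Section 5 verifies the conditions and shows what happens when they fail. The proofs are collected in the Appendix.

**2. A spectral interpretation of the additive model.** Let $\mathbb T=(\mathbb R/\mathbb Z)^q$, and let $X=(X_1,\dots,X_d)\in\mathbb T^d$ have law $P$. We observe $n$ copies $(Y^i,X^i)$ of $(Y,X)$, where

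$$Y=m(X)+\varepsilon,\qquad m(x)=m_1(x_1)+\cdots+m_d(x_d).$$

The usual additive model has $q=1$. Taking the $X_j$ to be overlapping subvectors of one vector gives interaction models. Our marginal densities may vanish, so bounded Euclidean covariates can be placed inside the torus.

Fix $\alpha>q/2$ and put $s=q/(2\alpha)\in(0,1)$ and $\beta=\alpha/q$. For $\nu\in\mathbb Z^q$ let $\langle\nu\rangle=\max(1,2\pi|\nu|)$. The Sobolev space $H^\alpha$ of real functions on $\mathbb T$ has norm and reproducing kernel

$$\|g\|_\alpha^2=\sum_\nu\langle\nu\rangle^{2\alpha}|\hat g(\nu)|^2,\qquad \kappa_\alpha(u)=\sum_\nu\langle\nu\rangle^{-2\alpha}e^{2\pi i\nu\cdot u}.$$

For radii $L_j>0$, let $\mathcal F$ be the set of sums $m$ with $\|m_j\|_\alpha\le L_j$ for all $j$. The minimax risk is

$$R_n(P)=\inf_{\hat m}\sup_{m\in\mathcal F}E\int(\hat m-m)^2\,dP,$$

where the estimator may use $P$ and all constants of the problem. The oracle risk $R_{n,j}$ is the same quantity when every component except $m_j$ is known.

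Let $K_j$ be the integral operator on $L_2(P)$ with kernel $\kappa_\alpha(x_j-y_j)$. For $t\in(0,\infty)^d$ put

$$K_t=\sum_jt_jK_j,\qquad \Lambda(t)=\sum_j L_j^2/t_j,\qquad e_t(x)=\big(t_j^{1/2}\kappa_\alpha(x_j-\cdot)\big)_{j\le d}\in(H^\alpha)^d.$$

The operator $C_t=E\,e_t(X)\otimes e_t(X)$ has the same nonzero eigenvalues as $K_t$. Each $m\in\mathcal F$ can be written as $m(x)=\langle\theta,e_t(x)\rangle$ with $\theta_j=t_j^{-1/2}m_j$, and then $\|\theta\|^2\le\Lambda(t)$. Thus every $t$ gives an ellipsoid that contains $\mathcal F$. The best Pinsker bound among these ellipsoids is

$$\rho_n(P)=\inf_t\Big\{\Lambda(t)+\frac{\sigma^2}{n}\operatorname{tr}\Phi(K_t)\Big\},\qquad \Phi(z)=(1-z^{-1/2})_+^2,\tag{1}$$

where $\sigma^2$ is the error variance. It depends on $P$ only through the laws $\mu_{jk}$ of the pairs $(X_j,X_k)$.

**3. Estimation under arbitrary dependence.**

3.1. *The estimator.* Set aside $\lfloor n/\log n\rfloor$ observations, and let $n_1$ be the number remaining. For a trial smoothness $a>q/2$ and weights $t$, form $e_t$ with $\kappa_a$ in place of $\kappa_\alpha$. Put $\Upsilon(z)=z^{-1}(1-z^{-1/2})_+$, with $\Upsilon(0)=0$, and

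$$\hat C=\frac1{n_1}\sum_{i\le n_1}e_t(X^i)\otimes e_t(X^i),\qquad \hat\theta=\Upsilon(\hat C)\,\frac1{n_1}\sum_{i\le n_1}e_t(X^i)Y^i.\tag{2}$$

The candidate $\hat m_{a,t}$ is the additive function $\langle\hat\theta,e_t(x)\rangle$, truncated at $\pm\log n$. Replacing $\Upsilon(z)$ by $(1+z)^{-1}$ would give the additive smoothing spline, which is usually computed by backfitting. As in smooth backfitting, (2) uses the design only through its one- and two-dimensional marginals.

Let $a$ range over $q/2+n^{-1}\{1,\dots,n^2\}$ and $t$ over $\{1,\dots,n\}^d$. We define $\tilde m$ as the candidate with the smallest residual sum of squares on the observations set aside. It does not depend on $P$, $\alpha$, $\sigma$ or the $L_j$.

3.2. *Asymptotics for the estimator and the minimax risk.*

ASSUMPTIONS.

(C1) The observations are i.i.d., and $\varepsilon$ is $N(0,\sigma^2)$ and independent of $X$. The quantities $d,q,\alpha,\sigma>0$ and $L_j$ are fixed.

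(C2) Each $X_j$ has a Lebesgue density $p_j$ with $p_j\le B$.

THEOREM 1 (Exact risk). *Suppose that* (C1) *holds. Then, uniformly over all $P$ that satisfy* (C2) *with a given $B$,*

$$\frac{R_n(P)}{\rho_n(P)}\to1,\qquad \frac{1}{R_n(P)}\sup_{m\in\mathcal F}E\int(\tilde m-m)^2dP\to1 .$$

To compare this with the oracle, put $\lambda_n=(n/\sigma^2)^{2\alpha/(2\alpha+q)}$, and let $\Omega$ be the volume of the unit ball in $\mathbb R^q$ divided by $(2\pi)^q$. Define

$$\gamma=\int_0^1(1-u^\beta)^2du,\qquad W_j=\Omega\int p_j^s.$$

The case $d=1$ of Theorem 3 below gives Pinsker's constant: $\lambda_nR_{n,j}\to c_j$, where

$$c_j=\min_{t>0}\Big\{\frac{L_j^2}{t}+\gamma W_jt^s\Big\}=\big\{(2\beta+1)L_j^2\big\}^{1/(2\beta+1)}\Big\{\frac{\beta W_j}{\beta+1}\Big\}^{2\beta/(2\beta+1)}.\tag{3}$$

The oracle principle is the assertion that the ratio

$$r_n(P)=R_n(P)\Big/\sum_jR_{n,j}$$

tends to 1. Let $X'$ be an independent copy of $X$, and put

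$$\Delta_{jk}(h)=P\big(|X_j-X_j'|\le h,\ |X_k-X_k'|\le h\big).$$

Under (C2) this probability is always $O(h^q)$. The next condition asks for just more than that.

(C3) For all $j\ne k$, $\Delta_{jk}(h)=o(h^q)$ as $h\to0$.

THEOREM 2 (The oracle principle). *Suppose that* (C1) *and* (C2) *hold.*

(i) *If* (C3) *holds, then $r_n(P)\to1$.*

(ii) *If* (C3) *fails, then $\liminf r_n(P)<1$.*

(iii) *In either case, $\limsup_{N\to\infty}(\log N)^{-1}\sum_{n\le N}r_n(P)/n\le1$.*

So (C3) is necessary and sufficient for the oracle principle. Part (iii) says that no dependence can increase the risk on logarithmic average.

**4. Designs with ties.** We now compute the risk when (C3) fails because of exact functional relations.

(C4) For $j\ne k$, we have $\mu_{jk}=\mu_{jk}^c+\mu_{jk}^r$. Here $\mu^c_{jk}$ is the restriction of $\mu_{jk}$ to a countable union of $q$-dimensional $C^1$ submanifolds of $\mathbb T^2$, and the remainder satisfies

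$$(\mu^r_{jk}\otimes\mu^r_{jk})\{(z,z'):|z-z'|\le h\}=o(h^q).$$

For $q=1$ the manifolds are curves. By Sard's theorem and (C2), the points of a manifold at which one of the two coordinate projections is singular carry no mass. Hence $\mu_{jk}^c$ is a countable sum of measures, which we call *sheets*. They are carried by disjoint Borel parts of graphs $y=\varphi(x)$ of $C^1$ diffeomorphisms between open sets. For the pair $(k,j)$ we use the same sheets with the inverse maps.

The sheets define a network with nodes $v=(j,x)$, $x\in\mathbb T$. Let $g$ be the density of the first marginal of a sheet of $\mu_{jk}$, taken to be zero unless $(x,\varphi(x))$ lies in its Borel part. If $g(x)>0$, join $v=(j,x)$ to $w=(k,\varphi(x))$ and put

$$Q(v,w)=Q(w,v)=g(x)\,|\det\varphi'(x)|^{-1/2}.$$

Put $Q(v,v)=p_j(x)$, and let all other entries be zero. Write $t_v=t_j$ when $v=(j,x)$.

Let $V_o$ be the countable connected component of a root $o$. For $v\in V_o$, let $J_v$ be the derivative of the composition of the maps along a path from $o$ to $v$. For almost every root this matrix does not depend on the path (Lemma 3). For $\xi\in\mathbb R^q$ define

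$$\Gamma_t(o,\xi)=\inf_f\Big\{\sum_{v,w}f(v)Q(v,w)f(w)+\sum_{v\ne o}\frac{|J_v^{-T}\xi|^{2\alpha}}{t_v}f(v)^2\Big\},$$

where $f$ runs over finitely supported real functions on $V_o$ with $f(o)=1$. Finally, with $o=(j,x)$, put

$$W(t)=\frac{\sin\pi s}{\pi s}\sum_j\int_{\mathbb T}\int_{\mathbb R^q}\frac{t_j\Gamma_t(o,\xi)}{|\xi|^{2\alpha}+t_j\Gamma_t(o,\xi)}\,\frac{d\xi\,dx}{(2\pi)^q}.\tag{4}$$

If there are no sheets, then $\Gamma_t=p_j(x)$ and $W(t)=\sum_jW_jt_j^s$.

THEOREM 3 (The constant under ties). *Suppose that* (C1), (C2) *and* (C4) *hold. Then*

$$\lambda_nR_n(P)\to c(P)=\min_t\{\Lambda(t)+\gamma W(t)\}.$$

*Moreover,*

$$\Big(\sum_jc_j^{\beta+1/2}\Big)^{1/(\beta+1/2)}\le c(P)\le\sum_jc_j.\tag{5}$$

*The upper bound is attained if and only if all $\mu_{jk}^c$ vanish. The lower bound is attained when $X_1=\cdots=X_d$.*

Among these designs, independence is therefore least favourable, and the risk lies between two norms of the vector of oracle risks.

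**5. Verification of conditions.** Both (C3) and (C4) follow from simple geometric properties.

PROPOSITION 1. *Suppose that* (C2) *holds. If no $\mu_{jk}$ charges a set of finite $q$-dimensional Hausdorff measure, then* (C3) *holds. If no $\mu_{jk}$ charges a purely $q$-unrectifiable set of finite $q$-dimensional Hausdorff measure, then* (C4) *holds.*

In particular, the oracle principle holds whenever every pair has a density, with no integrability or positivity condition. This includes age–period–cohort designs, in which $X_3=X_1+X_2$. It also includes designs spread over infinitely many separated squares $I_l\times I_l$, for which the concurvity space has infinite dimension. If the $X_j$ are distinct $q$-subvectors of a vector with bounded density, then $\Delta_{jk}(h)=O(h^{q+1})$. So the principle also holds for interaction models.

Formula (4) simplifies for finite networks. Its integrand is then the $(o,o)$ entry of $M(I+M)^{-1}$, where

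$$M(v,w)=(t_vt_w)^{1/2}\,|J_v^{-T}\xi|^{-\alpha}\,Q(v,w)\,|J_w^{-T}\xi|^{-\alpha};$$

see the proof of Lemma 4. Suppose that the only ties are equalities, and let $Q_{jk}(x)$ be the density of $P(X_j=X_k\in dx)$. Summing over $j$ gives

$$W(t)=\Omega\int\operatorname{tr}\Big\{\big[t_j^{1/2}Q_{jk}(x)t_k^{1/2}\big]_{j,k}\Big\}^s\,dx.$$

For example, let the covariates have a common marginal, and let them all be equal with probability $\omega$ and independent otherwise. Then $c(P)$ is continuous in $\omega$ and takes every value allowed by (5). For $d=2$ and $L_1=L_2$,

$$r_n(P)\to\Big\{\frac{(1+\omega)^s+(1-\omega)^s}{2}\Big\}^{1/(1+s)}.$$

Indeed, when $t_1t_2$ is fixed, both $\Lambda(t)$ and $W(t)$ are smallest at $t_1=t_2$.

It is natural to expect that the limit $c(P)$ always exists and that (5) always holds. Both expectations are false.

THEOREM 4 (Dependence can be worse than independence). *Suppose that* (C1) *holds with $d=2$, $q=1$ and $L_1=L_2$. Give the set of laws on $\mathbb T^2$ with uniform marginals the weak topology. There are $\eta>0$ and a dense $G_\delta$ set of such laws for which*

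$$\liminf r_n(P)<1<1+\eta\le\limsup r_n(P).$$

Thus (C4) cannot be dropped from Theorem 3, and the average in Theorem 2(iii) cannot be replaced by an ordinary limit superior. The estimator $\tilde m$ remains exactly minimax for these designs. We do not determine the largest possible value of $\limsup r_n(P)$.

## APPENDIX

We begin with five lemmas, all of which assume (C2). Constants $c,C>0$ may change from line to line and do not depend on $n$, $h$ or $P$. We write $z_1(K)\ge z_2(K)\ge\cdots$ for the eigenvalues of a positive compact operator $K$, and $\mathcal N(K)$ for the number that exceed 1. The parameters $\lambda$ and $h$ are always linked by $\lambda=h^{-2\alpha}$, so that $\lambda^s=h^{-q}$. Note that $\sigma^2/n=\lambda_n^{-1-s}$.

LEMMA 1 (Order of the eigenvalues). *We have $ci^{-1/s}\le z_i(K_j)\le Ci^{-1/s}$ and $\mathcal N(K_t)\le C\sum_jt_j^s$. There is a compact set $\mathcal T\subset(0,\infty)^d$ such that, for large $n$,*

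$$\lambda_n\rho_n(P)=\min_{\tau\in\mathcal T}\big\{\Lambda(\tau)+\lambda_n^{-s}\operatorname{tr}\Phi(\lambda_nK_\tau)\big\}\in[c,C].\tag{6}$$

PROOF. The upper bound on $z_i(K_j)$ follows by comparing $p_j\,dx$ with $B\,dx$. The bound on $\mathcal N$ follows from $\mathcal N(K_t)\le\sum_j\mathcal N(d\,t_jK_j)$.

For the lower bound, consider the operator with kernel $\sum_{|\nu|_\infty\le N}e^{2\pi i\nu\cdot(x_j-y_j)}$. It has trace $D=(2N+1)^q$, rank at most $D$ and norm at most $B$. So at least $D/(2B)$ of its eigenvalues are at least $1/2$. It is dominated by $CN^{2\alpha}K_j$, which gives the claim.

Now substitute $t=\lambda_n\tau$ in (1). The objective is at most $C$ at $\tau=(1,\dots,1)$. It is at least $\Lambda(\tau)+c\max_j\tau_j^s-o(1)$ everywhere. This gives (6). □

Let $b_N(\xi)=|\xi|^{-\alpha}\zeta_N(|\xi|)$, where $0\le\zeta_N\le1$ is smooth, has compact support in $(0,\infty)$ and equals 1 on $[1/N,N]$. Obtain $K_\tau^{N,h}$ from $\lambda K_\tau$ by replacing each Fourier coefficient $\lambda\langle\nu\rangle^{-2\alpha}$ by $b_N(2\pi h\nu)^2$.

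LEMMA 2 (Frequency truncation). *Let $f:[0,\infty)\to[0,1]$ be nondecreasing and Lipschitz, with $f(0)=0$. Uniformly in $P$, in $h\le1$ and in $\tau$ in a compact set,*

$$0\le h^q\big\{\operatorname{tr}f(\lambda K_\tau)-\operatorname{tr}f(K^{N,h}_\tau)\big\}\le C_f\,(h^q+N^{-q}+N^{q-2\alpha}).$$

PROOF. The difference of the two operators is a sum of two positive operators. The frequencies with $|2\pi h\nu|<1/N$ give one of rank at most $C\{1+(Nh)^{-q}\}$. By interlacing, it changes $\operatorname{tr}f$ by at most its rank. The frequencies with $|2\pi h\nu|>N$ give one of trace at most $Ch^{-q}N^{q-2\alpha}$. It changes $\operatorname{tr}f$ by at most its trace times the Lipschitz constant. □

LEMMA 3 (Moments). *Suppose that* (C4) *holds. For almost every root, $J_v$ is well defined and $Q$ has norm at most $dB$ on $\ell_2(V_o)$. Fix $\tau$ and $N$, and put*

$$a_v=\tau_v\,b_N(J_v^{-T}\xi)^2,\qquad M_{o,\xi}(v,w)=a_v^{1/2}Q(v,w)a_w^{1/2}.$$

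*Then, for every integer $r\ge1$ and with $o=(j,x)$,*

$$\lim_{h\to0}h^q\operatorname{tr}(K_\tau^{N,h})^r=\sum_j\iint M_{o,\xi}^r(o,o)\,\frac{d\xi\,dx}{(2\pi)^q}.\tag{7}$$

PROOF. There are countably many compositions of sheet maps, and each preserves null sets. So a property that holds at almost every node holds at all nodes of $V_o$, for almost every root. The derivative of a $C^1$ map is the identity at each density point of its fixed point set. Hence closed paths have derivative $I$, and $J_v$ is well defined. The densities of the sheets leaving a node sum to at most $(d-1)B$. Therefore

$$\sum_wQ(v,w)\,|\det J_w|^{1/2}\le dB\,|\det J_v|^{1/2},$$

and Schur's test bounds $Q$.

Define the operator $A$ on $L_2(\mathbb T)^d$ by $\langle f,Af\rangle=E|\sum_jf_j(X_j)|^2$. Its diagonal blocks are multiplications by $p_j$. Its other blocks are given by the bilinear forms $\int f_j(x)f_k(y)\,d\mu_{jk}$. Any measure dominated by $\mu_{jk}$ defines in this way an operator of norm at most $B$. Write $b=b_N$, and let $b_h$ be the Fourier multiplier $b(2\pi h\nu)$. Then $K_\tau^{N,h}$ has the same nonzero eigenvalues as

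$$M_h=\tau^{1/2}b_hAb_h\tau^{1/2}.$$

This operator has bounded norm and rank $O(h^{-q})$.

*Step 1: reduction to finitely many sheets.* Keep the first $l$ sheets of each pair. Let $\mu'$ be the rest of $\mu_{jk}$, and let $A'$ be its operator. The convolution kernel $k_h$ of $b_h^2$ satisfies $|k_h(u)|\le C_Nh^{-q}(1+|u|/h)^{-q-1}$. Partition $\mathbb T^2$ into congruent cubes $E$ of side between $h/2$ and $h$. Then

$$\|b_hA'b_h\|_{HS}^2=\iint k_h(x-x')k_h(y-y')\,d\mu'\,d\mu'\le C_Nh^{-2q}\sum_E\mu'(E)^2 .$$

Each cube has mass at most $Bh^q$. By (C4), the last sum is at most $o(h^q)+2Bh^q\delta_l$, where $\delta_l\to0$ is the mass of the omitted sheets.

Omitting $\mu'$ does not change $\operatorname{tr}M_h$. For $r\ge2$ it changes $h^q\operatorname{tr}M_h^r$ by at most $C_{N,r}\delta_l^{1/2}+o(1)$, by the Cauchy–Schwarz inequality for traces. The right side of (7) is a sum over closed paths with nonnegative weights, so it is the increasing limit of its versions with $l$ sheets. It therefore suffices to treat finitely many sheets and no remainder.

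*Step 2: the action on localized functions.* For a Schwartz function $\psi$ put

$$\psi_{x,h}(u)=h^{-q/2}\sum_{\nu\in\mathbb Z^q}\psi\{(u-x+\nu)/h\}.$$

Then $\langle\psi_{x,h},\psi'_{y,h}\rangle\to\mathbf 1(x=y)\langle\psi,\psi'\rangle$. Also, $b_h$ acts on $\psi_{x,h}$ by multiplying the Fourier transform of $\psi$ by $b$.

The operator of a sheet is multiplication by the function $g|\det\varphi'|^{-1/2}$, which is bounded by $B$, followed by the isometric change of variables under $\varphi$. Let $x$ be a Lebesgue point of that function, and let $v=(j,x)$ and $w=(k,\varphi(x))$. Up to an error $o(1)$ in $L_2$, the sheet maps $\psi_{x,h}$ to

$$Q(v,w)\,(U_{\varphi'(x)}\psi)_{\varphi(x),h},\qquad U_J\psi(u)=|\det J|^{-1/2}\psi(J^{-1}u).$$

If $g(x)=0$, the image is $o(1)$. These statements follow from differentiability when $\psi$ has compact support, and then in general by approximation. Similarly, a diagonal block maps $\psi_{x,h}$ to $p_j(x)\psi_{x,h}+o(1)$. Finally, multiplying the Fourier transform of $U_J\psi$ by $b(\xi)$ amounts to multiplying that of $\psi$ by $b(J^{-T}\xi)$.

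*Step 3: the trace.* Let $\psi$ be the inverse Fourier transform of $b$. The kernel of $b_h$ at $x$ is $h^{-q/2}\psi_{x,h}$. Hence

$$h^q\operatorname{tr}M_h^r=\sum_j\tau_j\int\big\langle\psi_{x,h},\,[A(\tau b_h^2A)^{r-1}]_{jj}\,\psi_{x,h}\big\rangle\,dx .$$

Expand the product into its finitely many terms and apply Step 2 to each factor. For almost every $x$, only paths $o=v_0,v_1,\dots,v_r=o$ that return to the root contribute in the limit. By Plancherel's formula, such a path contributes

$$(2\pi)^{-q}\int\prod_{i=1}^rQ(v_{i-1},v_i)\,a_{v_i}\,d\xi.$$

The integrand in $x$ is bounded, so dominated convergence gives (7). □

LEMMA 4 (Weyl law). *Suppose that* (C4) *holds. As $\lambda\to\infty$,*

$$\lambda^{-s}\mathcal N(\lambda K_\tau)\to W(\tau),\qquad \lambda^{-s}\operatorname{tr}\Phi(\lambda K_\tau)\to\gamma W(\tau),$$

*and the second convergence is locally uniform in $\tau$.*

PROOF. Fix $N$. Weight the eigenvalue counting measure of $K_\tau^{N,h}$ by $h^qz^2$. By (7), these measures converge weakly to the integrated spectral measures of $M_{o,\xi}$ at $o$, weighted by $z^2$; all supports lie in one compact interval. So, for almost every $(o,\xi)$, the spectral measure at $o$ is carried by $[0,\infty)$. Since $M_{o,\xi}=M_{v,J_v^{-T}\xi}$, the same holds at every node of $V_o$. Thus $M_{o,\xi}\ge0$ almost everywhere.

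Approximating $(1+z)^{-1}$ uniformly by polynomials now extends (7) from $z^r$ to $f(z)=z/(1+z)$. For $M=M_{o,\xi}$ and $a_o>0$,

$$\frac1{(I+M)^{-1}(o,o)}=\inf_{y(o)=1}\langle y,(I+M)y\rangle=1+a_o\Gamma^N.$$

Here the substitution $y(v)\mapsto(a_v/a_o)^{1/2}y(v)$ shows that $\Gamma^N$ is the infimum defining $\Gamma_\tau(o,\xi)$, with each penalty coefficient replaced by $1/a_v$. The test function must vanish where $a_v=0$. Consequently

$$f(M)(o,o)=\frac{a_o\Gamma^N}{1+a_o\Gamma^N}.$$

We have $0\le\Gamma^N\le B$, using the indicator of $o$ for the upper bound. Also $\Gamma^N\ge\Gamma_\tau$. For $\xi\ne0$, each finitely supported test function has the same value in the two problems once $N$ is large. Hence $\Gamma^N\to\Gamma_\tau$. The integrand is at most $\min(1,C|\xi|^{-2\alpha})$, which is integrable. Dominated convergence and Lemma 2 give

$$\lambda^{-s}\operatorname{tr}\{\lambda K_\tau(I+\lambda K_\tau)^{-1}\}\to\frac{\pi s}{\sin\pi s}W(\tau).$$

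We use the Tauberian theorem for Stieltjes transforms [Bingham, Goldie and Teugels (1987), Theorem 1.7.4]. For $y_i>0$ and $0<s<1$, it states that $\sum_i\lambda/(\lambda+y_i)\sim(\pi s/\sin\pi s)W\lambda^s$ implies $\#\{i:y_i<\lambda\}\sim W\lambda^s$. Taking $y_i=1/z_i(K_\tau)$ gives the first claim.

The second claim follows from $\operatorname{tr}\Phi(\lambda K)=\int_1^\infty\Phi'(z)\,\mathcal N(\lambda K/z)\,dz$ and $\int_1^\infty\Phi'(z)z^{-s}dz=\gamma$. The limit $W$ is monotone in $\tau$ and homogeneous of degree $s$, hence continuous. The traces are monotone in $\tau$ as well, so the convergence is locally uniform. □

The last lemma is a quantitative form of Fischer's determinant inequality. It does not need (C4).

LEMMA 5 (Near ties reduce the determinant). *For fixed $\tau$ there is $c>0$ such that, for small $h$,*

$$\sum_j\log\det(I+\lambda\tau_jK_j)-\log\det(I+\lambda K_\tau)\ge ch^{-2q}\sum_{j\ne k}\Delta_{jk}(ch).$$

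PROOF. Let $D$ be the block diagonal part of $\lambda C_\tau$, and put

$$Z=(I+D)^{-1/2}(I+\lambda C_\tau)(I+D)^{-1/2}-I.$$

This operator is trace class and has zero diagonal blocks, so $\operatorname{tr}Z=0$. Since $0\le\lambda C_\tau\le d\,D$, its eigenvalues lie in $(-1,d-1]$. On that interval, $z-\log(1+z)\ge z^2/(2d^2)$. The left side of the lemma therefore equals

$$-\log\det(I+Z)\ge\frac{\|Z\|_{HS}^2}{2d^2}=\frac1{2d^2}\sum_{j\ne k}\operatorname{tr}(S_jS_k),$$

where $S_j=\lambda\tau_jK_j(I+\lambda\tau_jK_j)^{-1}$.

Let $F_h$ be the product Fejér kernel of order $\lfloor1/h\rfloor$, and let $K_j^\circ$ have kernel $F_h(x_j-y_j)$. Comparing Fourier coefficients gives $\lambda\tau_jK_j\ge cK_j^\circ\ge0$ and $\|K_j^\circ\|\le B$. The function $z/(1+z)$ is operator monotone, so $S_j\ge cK_j^\circ$. Hence

$$\operatorname{tr}(S_jS_k)\ge c\,E\{F_h(X_j-X_j')F_h(X_k-X_k')\}.$$

It remains to note that $F_h\ge0$ everywhere and $F_h(u)\ge ch^{-q}$ for $|u|\le ch$. □

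PROOF OF THEOREM 1. Let $t^*$ minimize (1), and put $\delta=1/\log n$. By Lemma 1, $t_j^*\asymp\lambda_n$ and $\rho_n\asymp1/\lambda_n$. Note that $n/\lambda_n$ is of the order of a positive power of $n$. All estimates below are uniform in $P$.

*Lower bound.* The function $\Phi$ is continuously differentiable, and $C_t$ is smooth in trace norm. Let $\Pi_j$ be the projection on the $j$th block. Since $t_j\,\partial C_t/\partial t_j=(\Pi_jC_t+C_t\Pi_j)/2$, the first-order conditions at $t^*$ read

$$L_j^2/t^*_j=\operatorname{tr}(\Pi_j\Sigma),\qquad \Sigma=\frac{\sigma^2}{n}\,C_{t^*}\Phi'(C_{t^*}).\tag{8}$$

For $z>1$ we have $z\Phi'(z)=z^{-1/2}-z^{-1}$. So $\Sigma$ has finite rank and norm at most $\sigma^2/(4n)$.

Give $\theta$ the prior $N(0,(1-\delta)\Sigma)$, and put $m_j=(t_j^*)^{1/2}\theta_j$. By (8), $E\|m_j\|_\alpha^2=(1-\delta)L_j^2$. By Gaussian concentration, the prior probability that some $\|m_j\|_\alpha$ exceeds $L_j$ is at most $d\exp(-c\delta^2n/\lambda_n)$.

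The set $\mathcal F$ is convex, closed and bounded in $L_2(P)$, so we may restrict attention to estimators with values in $\mathcal F$. Under the prior, $E\|m\|_\infty^4\le C$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1/\lambda_n)$ to the average risk of any such estimator. Thus $R_n$ is at least the Bayes risk minus $o(1/\lambda_n)$.

We work on the range of $\Sigma$, which is spanned by eigenvectors of $C_{t^*}$. The posterior precision there is $\{(1-\delta)\Sigma\}^{-1}+\sigma^{-2}\sum_ie_{t^*}(X^i)\otimes e_{t^*}(X^i)$. Inversion is operator convex, so the expected posterior covariance is at least $(1-\delta)(\Sigma^{-1}+nC_{t^*}/\sigma^2)^{-1}$. With $z_i=z_i(C_{t^*})$, the Bayes risk is therefore at least

$$(1-\delta)\frac{\sigma^2}n\sum_i(1-z_i^{-1/2})_+=(1-\delta)\frac{\sigma^2}n\sum_i\{\Phi(z_i)+z_i\Phi'(z_i)\}=(1-\delta)\rho_n .$$

The last equality uses (8).

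*Upper bound for one candidate.* Round $t^*$ up to an integer vector $t$, and take $a$ in the grid with $\alpha-1/n\le a\le\alpha$. Primes denote operators built from $\kappa_a$. Since $\|m_j\|_a\le L_j$, we can write $m=\langle\theta,e_t\rangle$ with $\|\theta\|^2\le\Lambda(t^*)$.

For any fixed $D$, the Fourier coefficients of $\kappa_a$ and $\kappa_\alpha$ with $|\nu|\le n^D$ have ratio $1+O(\log n/n)$. If $D$ is large, the other frequencies contribute an operator of trace less than $\delta$ to $K_t'$. Hence, for large $n$,

$$K_t'\le(1+\delta)K_{t^*}+\delta I.$$

We use Lemma 1 of Oliveira (2010). If $\xi_1,\dots,\xi_n$ are i.i.d. vectors with $\|\xi_1\|\le M$ and $\|E\xi_1\otimes\xi_1\|\le1$, then

$$P\Big(\Big\|n^{-1}\sum_i\xi_i\otimes\xi_i-E\xi_1\otimes\xi_1\Big\|>\delta\Big)\le4n^2\exp\Big\{-\frac{n\delta^2}{M^2(16+8\delta)}\Big\}.$$

The bound is free of the dimension and so holds in a separable Hilbert space. Apply it to $(I+C_t')^{-1/2}e_t(X^i)$, for which $M^2\le C\lambda_n$. Outside an event of probability smaller than any power of $n$,

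$$(1-\delta)C_t'-\delta I\le\hat C\le(1+\delta)C_t'+\delta I.\tag{9}$$

On (9), $z_i(\hat C)\le(1+3\delta)z_i(K_{t^*})+3\delta$. For small $\delta$,

$$\Phi\{(1+3\delta)z+3\delta\}\le\Phi(z)+C\delta\,\mathbf 1(z>1/4).$$

With Lemma 1 this gives $\operatorname{tr}\Phi(\hat C)\le\operatorname{tr}\Phi(K_{t^*})+C\delta\lambda_n^s$.

Given the design, $\hat\theta-\theta$ has mean $-\min(1,\hat C^{-1/2})\theta$ and covariance $(\sigma^2/n_1)\Upsilon(\hat C)^2\hat C$. It follows that the conditional expectations of both $\langle\hat\theta-\theta,\hat C(\hat\theta-\theta)\rangle$ and $\|\hat\theta-\theta\|^2$ are at most

$$\Lambda(t^*)+(\sigma^2/n_1)\operatorname{tr}\Phi(\hat C).$$

The loss before truncation is $\langle\hat\theta-\theta,C_t'(\hat\theta-\theta)\rangle$. By the left inequality in (9), its conditional expectation is at most $(1+o(1))\rho_n$. For large $n$, truncation reduces the loss and makes the complement of (9) negligible. So $\hat m_{a,t}$ has maximal risk at most $(1+o(1))\rho_n$.

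*Selection.* This is the usual hold-out argument; see Wegkamp (2003). Condition on the first $n_1$ observations. For a candidate $f$, put $\ell_f=\int(f-m)^2dP$ and $Z_f=(Y-f(X))^2-\varepsilon^2$. Integrating over $\varepsilon$ first gives

$$\log Ee^{u(Z_f-\ell_f)}\le Cu^2\ell_f\log^2n\qquad\text{for }|u|\le c/\log^2n.$$

Let $\bar Z_f$ be the average over the observations set aside. There are $n^{d+2}$ candidates. Taking $u=\pm c\delta/\log^2n$ yields

$$E\max_f\{|\bar Z_f-\ell_f|-\delta\ell_f\}\le Cn^{-1}\log^5n .$$

Since $\tilde m$ minimizes $\bar Z_f$,

$$(1-\delta)E\ell_{\tilde m}\le(1+\delta)E\ell_{\hat m_{a,t}}+Cn^{-1}\log^5n.$$

The last term is $o(1/\lambda_n)$. □

PROOF OF THEOREM 2. Theorem 1, (6) and Lemma 4 show that, under (C4),

$$\lambda_nR_n(P)\to\min_\tau\{\Lambda(\tau)+\gamma W(\tau)\}.\tag{10}$$

For $d=1$ this gives $\lambda_nR_{n,j}\to c_j$. Under (C3), condition (C4) holds with no sheets. The minimum then separates over $j$ and equals $\sum_jc_j$. This proves (i).

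For (ii) and (iii), let $\tau_j$ be the minimizer in (3). Put

$$T=\gamma\sum_jW_j\tau_j^s,\qquad \Theta(\lambda)=\frac{\operatorname{tr}\Phi(\lambda K_\tau)}{T\lambda^s}.$$

The function $\Theta$ is bounded on $(0,\infty)$ by Lemma 1. The first-order conditions in (3) give $\Lambda(\tau)=sT$ and $\sum_jc_j=(1+s)T$. Using this $\tau$ in (1), we get

$$r_n(P)\le\frac{s+\Theta(\lambda_n)}{1+s}+o(1).\tag{11}$$

The function $\Phi$ is not concave, so its trace is not subadditive. However, the logarithm is a positive mixture of its dilations. Indeed, $G(y)=\log(1+y^{-2})$ satisfies

$$-G'''(y)=4\{y^{-3}-\operatorname{Re}(y+i)^{-3}\}>0.$$

Taylor's formula at infinity gives $G(y)=-\frac12\int_y^\infty(u-y)^2G'''(u)\,du$. With $y=z^{-1/2}$, this reads

$$\log(1+z)=\int_0^\infty\Phi(u^2z)\,\ell(u)\,du,\qquad \ell(u)=-\tfrac12u^2G'''(u)>0 .$$

We have $\ell(u)=O(u^{-1})$ at zero and $\ell(u)=O(u^{-3})$ at infinity. Since $0<s<1$, the measure $\varpi(du)=u^{2s}\ell(u)\,du$ is finite. Taking traces,

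$$\lambda^{-s}\log\det(I+\lambda K_\tau)=T\int\Theta(u^2\lambda)\,\varpi(du).$$

The same identity, with Lemma 4 for $d=1$ and dominated convergence, gives

$$\lambda^{-s}\sum_j\log\det(I+\lambda\tau_jK_j)\to T\int\varpi(du).$$

Lemma 5 now yields

$$\int\{1-\Theta(u^2\lambda)\}\,\varpi(du)\ge ch^{-q}\sum_{j\ne k}\Delta_{jk}(ch)-o(1).\tag{12}$$

Suppose that $\liminf r_n\ge1$. Then $\liminf\Theta(\lambda_n)\ge1$ by (11). Since $\lambda^s\Theta(\lambda)$ is nondecreasing and $\lambda_{n+1}/\lambda_n\to1$, it follows that $\liminf_{\lambda\to\infty}\Theta(\lambda)\ge1$. By Fatou's lemma, the left side of (12) has limit superior at most zero. Hence (C3) holds. This proves (ii).

For (iii), drop the nonnegative term on the right of (12), and average over $\log\lambda\in[0,U]$. As $U\to\infty$, a fixed shift of $\log\lambda$ changes the average of the bounded function $\Theta$ by $o(1)$. Dominated convergence in $u$ therefore gives

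$$\limsup_{U\to\infty}U^{-1}\int_0^U\Theta(e^y)\,dy\le1.$$

Now $\log\lambda_n=(1+s)^{-1}\log n+\text{const}$, and $\Theta(\lambda_n)\le(1+o(1))\Theta(\lambda)$ for $\lambda\in[\lambda_n,\lambda_{n+1}]$. Combining these facts with (11) proves (iii). □

PROOF OF THEOREM 3. The limit is (10). By Theorem 2, $c(P)\le\sum_jc_j$, with equality exactly when (C3) holds. If every $\mu^c_{jk}$ vanishes, then (C4) reduces to (C3). Otherwise some compact part of a graph has positive mass. It can be covered by $O(h^{-q})$ sets of diameter at most $h$. The Cauchy–Schwarz inequality then gives $\Delta_{jk}(h)\ge c'h^q$ for some $c'>0$, so (C3) fails.

For the lower bound, recall that $K\mapsto(\operatorname{tr}K^r)^{1/r}$ is superadditive on positive operators when $0<r<1$; see Bourin and Hiai (2011). By Lemma 4, $(r-s)\operatorname{tr}K_t^r\to sW(t)$ as $r\downarrow s$, and likewise for each $t_jK_j$. Hence

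$$W(t)^{1/s}\ge\sum_jt_jW_j^{1/s}.$$

Minimizing over the scale of $t$ shows that

$$c(P)=C_*\min_t\{\Lambda(t)W(t)^{1/s}\}^{1/(2\beta+1)},\qquad c_j=C_*(L_jW_j^\beta)^{2/(2\beta+1)},$$

with the same constant $C_*$. By the Cauchy–Schwarz inequality,

$$\Lambda(t)\sum_jt_jW_j^{1/s}\ge\Big(\sum_jL_jW_j^\beta\Big)^2,$$

with equality for a suitable $t$. This proves the lower bound in (5). If all $X_j$ coincide, then $K_t=(\sum_jt_j)K_1$ and there is equality throughout. □

PROOF OF PROPOSITION 1. Let $\mu=\mu_{jk}$, and let $D_h(z)$ be $h^{-q}$ times the $\mu$-mass of the ball of radius $h$ about $z$. By (C2), $D_h$ is uniformly bounded. For each $\delta>0$, the set where $\limsup_{h\to0}D_h>\delta$ has finite $q$-dimensional Hausdorff measure [Mattila (1995), Theorem 6.9]. Under the first hypothesis, therefore, $D_h\to0$ $\mu$-almost everywhere. Dominated convergence gives (C3).

In general, each of these sets is the union of a purely unrectifiable set, a subset of countably many $C^1$ manifolds and a Hausdorff null set [Mattila (1995), Chapter 15]. The first part is $\mu$-null under the second hypothesis. The last part is $\mu$-null by (C2), because its projection has Lebesgue measure zero. So $D_h\to0$ $\mu$-almost everywhere off a countable union of manifolds, and dominated convergence gives (C4). □

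PROOF OF THEOREM 4. Throughout, $h=\lambda_n^{-1/(2\alpha)}$. Let $\tau^0=(\tau_0,\tau_0)$ be given by the minimizer in (3). We may assume that $\tau^0\in\mathcal T$.

*Step 1: a design that is hard at one sample size.* Let $Z$ be a symmetric random variable with characteristic function $\chi$, and let $0<\omega<1$. Let $V_n$ equal $hZ$ with probability $\omega$, and otherwise be uniform on $[-\sqrt h,\sqrt h]$. Let $P_n$ be the law of $(U,U+V_n)$, where $U$ is uniform on $\mathbb T$ and independent of $V_n$.

For this design, distinct Fourier frequencies are orthogonal, and each frequency gives a $2\times2$ block. Convergence of Riemann sums in (6) shows that $\lambda_n\rho_n(P_n)\to\min_{\mathcal T}\Psi_\omega$, where

$$\Psi_\omega(\tau)=\Lambda(\tau)+\frac1\pi\int_0^\infty\operatorname{tr}\Phi\left[\xi^{-2\alpha}\begin{pmatrix}\tau_1&\omega\chi(\xi)\sqrt{\tau_1\tau_2}\\ \omega\chi(\xi)\sqrt{\tau_1\tau_2}&\tau_2\end{pmatrix}\right]d\xi .$$

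The function $\Psi_0$ has the unique minimizer $\tau^0$ and the minimum $c_1+c_2$. Hence minimizers $\tau^\omega$ of $\Psi_\omega$ tend to $\tau^0$ as $\omega\to0$.

Write $y_j=\tau_j\xi^{-2\alpha}$, $\bar y=(y_1+y_2)/2$. The eigenvalues of the matrix are $\bar y\pm\sqrt u$, where $u=(y_1-y_2)^2/4+\omega^2\chi^2y_1y_2$. The derivative of $\Phi(\bar y+\sqrt u)+\Phi(\bar y-\sqrt u)$ in $u$ is the average of $\Phi''$ between the two eigenvalues. Moreover,

$$z^2\Phi''(z)=(2z^{-1}-\tfrac32z^{-1/2})\,\mathbf 1(z>1)$$

is bounded, and it is continuous except at $z=1$. With $\xi_*=\tau_0^{1/(2\alpha)}$, dominated convergence gives

$$\frac{\Psi_\omega(\tau^\omega)-\Psi_0(\tau^\omega)}{\omega^2}\to\frac1\pi\int_0^{\xi_*}\chi(\xi)^2\Big\{2\Big(\frac\xi{\xi_*}\Big)^{2\alpha}-\frac32\Big(\frac\xi{\xi_*}\Big)^{\alpha}\Big\}d\xi.\tag{13}$$

Choose $\xi_0\in(\xi_*/2,\xi_*)$ with $(\xi_0/\xi_*)^\alpha>3/4$. Let $Z$ be uniform on $(2\pi/\xi_0)\{-l,\dots,l\}$. Then $(2l+1)\chi^2$ is a Fejér kernel, which concentrates on the multiples of $\xi_0$ as $l\to\infty$. The only such multiples in $[0,\xi_*]$ are 0 and $\xi_0$. The expression in braces vanishes at 0 and is positive at $\xi_0$. So the limit in (13) is positive for large $l$. Fix such an $l$, and then a small $\omega$. We obtain $\eta>0$ with

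$$\lim\lambda_n\rho_n(P_n)\ge(1+2\eta)(c_1+c_2).\tag{14}$$

*Step 2: rearranging one coordinate.* Let $S$ be a bijection of $\mathbb T$ that rearranges finitely many arcs by translations. Let $P_n^S$ be the law of $(U,S(U+V_n))$. We claim that (14) also holds for $P_n^S$.

Realize both versions of $K_\tau^{N,h}$ on $L_2(P_n)$. They differ by the operator with kernel

$$\tau_2\{k_h(Sx_2-Sy_2)-k_h(x_2-y_2)\},$$

where $k_h$ is as in Lemma 3. This kernel vanishes when $x_2$ and $y_2$ lie in the same arc. The integral of $k_h(x-y)^2$ over the product of two disjoint arcs is at most $C\int|u|k_h(u)^2du=O(1)$. So the difference has Hilbert–Schmidt norm $O(1)$, while each operator has Hilbert–Schmidt norm $O(h^{-1/2})$.

We have $|\Phi(y)-\Phi(z)|\le C|y-z|(y+z)$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities therefore show that the two traces of $\Phi$ differ by $O(h^{-1/2})=o(h^{-1})$, uniformly on $\mathcal T$. Letting $N\to\infty$ in Lemma 2 proves the claim.

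*Step 3: the category argument.* The laws with uniform marginals form a compact metrizable space. The laws of $(U,SU)$ are dense in it [Mikusiński, Sherwood and Taylor (1992)]. Indeed, given $P$ and a fine partition into arcs $I_i$, we can translate a part of $I_i$ of length $P(I_i\times I_k)$ into $I_k$, for all $i$ and $k$. Since $V_n\to0$ in probability and $S$ is continuous almost everywhere, $P_n^S$ converges weakly to the law of $(U,SU)$.

For fixed large $n$, $\rho_n(P)$ is continuous in $P$. This is because $x\mapsto e_t(x)\otimes e_t(x)$ is continuous in trace norm and the minimum in (6) is over a compact set. Hence, for large $N$, the set

$$O_N=\{P:\lambda_n\rho_n(P)>(1+\eta)(c_1+c_2)\text{ for some }n\ge N\}$$

is open. It is dense by Step 2. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. On this intersection, Theorem 1 gives $\limsup r_n(P)\ge1+\eta$. Theorem 2(i) then shows that (C3) fails, and Theorem 2(ii) gives $\liminf r_n(P)<1$. □
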